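# Certifying Warm-Started Robust Q-Learning Without Solving the Calibration Tasks: A Square-Root Law and Its Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal certificates for warm-started robust Q-learning use scores that contain the optimal action-value function of every calibration task. We ask how many sampled transitions per task such a certificate requires. Under $R$-contamination with discount $\gamma$, solving one task to accuracy $\epsilon$ takes about $M=[(1-\gamma)^2(1-\gamma+\gamma R)\epsilon^2]^{-1}$ transitions per state–action pair. We prove that the threshold for a valid and $\epsilon$-tight certificate is $\sqrt M$, up to factors that are only polylogarithmic, even in the size of the MDP. For fixed $R>0$ and small step sizes, the same budget certifies the whole error trajectory of robust Q-learning, which is never run on a calibration task. The saving has a price. At fixed MDP size, the optimal budget with $N$ tasks is $\max\{\sqrt M,M/\log N\}$ up to logarithms. Unless $N$ is exponential in a power of the MDP size, solving every task is optimal up to a constant factor.

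## I. Introduction

A language model can read a task description and predict an action-value function from which to start robust Q-learning. Banerjee and Tsukamoto [1] certify this procedure by conformal prediction. They record the errors on calibration tasks and use a quantile as a bound for the next task.

These errors are distances to the optimal action-value function $Q^\star$. When the transition kernels are unknown, every calibration task must therefore be solved first. Yet the certificate is one number describing a population, and it asserts nothing about any individual calibration task. Can it be computed from too few transitions to solve any of them?

Let $S$ and $A$ be the numbers of states and actions, and let $m$ be the number of transitions sampled per state–action pair in each of $N$ tasks. We prove the following.

1. With enough tasks, $m=\tilde O(\sqrt M)$ suffices for a distribution-free, $\epsilon$-tight certificate (Theorem 1). Below a constant times $\sqrt M$, no number of tasks suffices (Theorem 3).
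2. For fixed $R>0$ and small step sizes, the same budget gives a band that holds simultaneously over all iterations. The budget does not depend on the length of the run (Theorem 2).
3. At fixed $S$ and $A$, the optimal budget is $\tilde\Theta(\max\{\sqrt M,M/\log N\})$. As the MDP grows, the budget stays at $\Theta(M\log(SA))$ for all $N$ from a constant up to $\exp(c\max\{S,A\}^{1/4})$ (Corollary 1).

The main tool simulates an adaptive algorithm using about the square root of the samples in each of its queries. The simulation carries a signed weight. It is uninformative on a single task, but its weighted average over tasks is nearly correct.

*Related work.* Robust Q-learning for this model is due to Wang and Zou [2], and the cost of solving one task follows from [3]. Schnitzer et al. [4] certify a multi-task policy by combining per-task confidence bounds, so their resolution is that of single-task estimation. Conformal coverage for noisy or latent labels is studied in [5], [6].

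The closest statistical results concern populations of coins. With $m$ tosses of each of $N$ coins, the law of the bias can be learned to Wasserstein error of order $\max\{1/m,1/\sqrt{m\log N}\}$ over a wide range of $m$ [7], [8]. Parts (a) and (b) of Theorem 3 adapt the moment-matching arguments of those papers. Their upper bounds do not give ours, because $Q^\star$ is a nonsmooth function of about $S^2A$ parameters and the multivariate bound in [7] loses a factor of the dimension. Theorem 1 reduces this loss to logarithms and has the optimal dependence on $\gamma$ and $R$.

Our solver combines variance reduction [9], truncated value iteration [10], and dyadic mean estimation [11]. Quantum algorithms obtain a square-root saving for a single MDP [12]. That result and the polynomial method [13] motivated our construction, which uses only ordinary samples. Sampling with signed weights is standard in quantum simulation [14], and Lemma 3 is a vector version of the approximation of $x^n$ in degree about $\sqrt n$ [15]. Our high-dimensional lower bounds use dual polynomials for OR and their composition [16], [17]. They are related to the exponential lower bounds for noisy population recovery [18], [19].

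## II. Preliminaries

### A. $R$-Contamination Model and Robust Q-Learning

Fix $\gamma\in(0,1)$ and $R\in[0,1)$, and put
$$\beta=\gamma(1-R),\quad H=\frac1{1-\gamma},\quad h=\frac1{1-\beta},\quad \kappa=\gamma RH=\frac Hh-1,\quad M=\frac{H^2h}{\epsilon^2}.$$
Throughout, $0<\epsilon\le H/h$, which includes every $\epsilon\le1$, and $0<\delta\le1/10$. We write $\Lambda=\log(2SAH/(\epsilon\delta))$. The norm $\|\cdot\|$ is the supremum norm, and $c,C$ are positive absolute constants.

A *task* is a triple $(Q_0,r,P)$ of a predicted table, rewards in $[0,1]$, and a nominal kernel. The prompt enters only through $Q_0$. For a function $f$ of the state, $Pf$ is the table of next-state means, and $\sigma^2(f)=Pf^2-(Pf)^2$. The robust optimum is the unique solution of
$$Q^\star=r+\beta PV^\star+\gamma R\min_sV^\star(s),\qquad V^\star=\max_aQ^\star. \tag{1}$$

Synchronous robust Q-learning draws a fresh $s'\sim P(\cdot|s,a)$ for every pair at every iteration and sets
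$$Q_{t+1}(s,a)=(1-\alpha)Q_t(s,a)+\alpha\big(r(s,a)+\beta V_t(s')+\gamma R\min V_t\big), \tag{2}$$
where $V_t=\max_aQ_t$. Let $\Delta Q_t=\|Q_t-Q^\star\|$. The following reduction is folklore.

**Lemma 1.** *Let $W^\star$ and $U^\star=\max_aW^\star$ be the ordinary optimal value functions of $(r,P)$ with discount $\beta$. Then $Q^\star=W^\star+\kappa\min U^\star$. This map from $W^\star$ to $Q^\star$ is $(H/h)$-Lipschitz.*

*Proof.* Substitute into (1) and use $\beta\kappa+\gamma R(1+\kappa)=\kappa$. ∎

### B. Certificates from Sampled Transitions

The *warm-start score* is $Z=\Delta Q_0$. A *trajectory score* is $Z=\Psi(\Delta Q_0,\dots,\Delta Q_T)$, where $\Psi\ge0$ is 1-Lipschitz in the supremum norm. For example, take $Z=\max_t(\Delta Q_t-\Gamma_t)_+$ for a fixed envelope $\Gamma_t$. Then $Z\le\hat q$ gives $\Delta Q_t\le\Gamma_t+\hat q$ for all $t\le T$.

Tasks are drawn independently from an unknown law $\Pi$. For each of $N$ calibration tasks, a possibly randomized rule sees $Q_0$, $r$, and $m$ independent next states from each pair. It returns $\hat q\in[0,\infty]$. Let $q_\Pi=\min\{q\ge0:\Pi(Z>q)\le\delta/2\}$. For trajectory scores, probabilities include the randomness of the run.

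**Definition.** The rule is a *certificate* if, for every $\Pi$,
$$\mathbb P(Z_{\rm new}\le\hat q)\ge1-\delta\qquad\text{and}\qquad\mathbb P(\hat q\le q_\Pi+\epsilon)\ge1-\delta. \tag{3}$$

The first condition is the coverage guarantee used in [1]. The second excludes vacuous answers. Let $m^\star(N)$ be the least $m\ge1$ for which the warm-start score has a certificate, and put $N_0=512\,\delta^{-2}\log(16/\delta)$.

### C. Binomial Queries and Polynomial Approximation

A *query of size $n$* at $(s,a)$ names a function $f$ from states to $[0,1]$. It receives a fresh draw from $\mathrm{Bin}(n,Pf(s,a))$. A *query algorithm* makes $J$ queries at each pair, with prescribed sizes $n_1,\dots,n_J$ and in a prescribed order. Each $f$ is determined by $Q_0$, $r$, and the earlier answers, and must be defined for every possible sequence of answers.

Let $b_n(p)\in\mathbb R^{n+1}$ be the probability vector of $\mathrm{Bin}(n,p)$, and let $p(\theta)=\sin^2(\theta/2)$. For complex $\theta$ we have $|p(\theta)|+|1-p(\theta)|=\cosh(\operatorname{Im}\theta)$. Hence
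$$\|b_n(p(\theta))\|_1=\cosh^n(\operatorname{Im}\theta)\le e^{n(\operatorname{Im}\theta)^2/2}. \tag{4}$$

**Lemma 2 (Known results).**

1. *[8, Lemma 4.4 and eq. (21)] For $0\le j\le k$ there is $g_j:\{0,\dots,k\}\to\mathbb R$ with $|g_j|\le(k+1)e^{j^2/k}$ such that $\mathbb Eg_j(X)=\cos j\theta$ whenever $X\sim\mathrm{Bin}(k,p(\theta))$.*
2. *(Favard's inequality [20, Ch. 7].) For $\ell\ge1$, a smooth $2\pi$-periodic real function $f$ is uniformly within $\frac\pi2\|f^{(\ell)}\|(k+1)^{-\ell}$ of a trigonometric polynomial of degree at most $k$.*
3. *[21] An empirical distribution function based on $N$ independent samples has uniform error above $x$ with probability at most $2e^{-2Nx^2}$.*
4. *[3] For $x,\eta\in(0,1)$, the table $W^\star$ can be estimated within $x$, with probability $1-\eta$, from $Ch^3x^{-2}\log(2SA/\eta)$ transitions per pair.*

## III. Methods

### A. Calibration by Signed Simulation

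We first show that about $\sqrt n$ tosses of a coin can imitate $n$ tosses if negative probabilities are allowed.

**Lemma 3.** *Let $n\ge1$, $\eta\in(0,1)$, $d=\lceil\sqrt{2n\log(2n/\eta)}\rceil$, and $k\ge d$. There are vectors $G_0,\dots,G_k\in\mathbb R^{n+1}$ with $\|G_x\|_1\le e^{2d^2/k}$ such that, for every $p\in[0,1]$ and $X\sim\mathrm{Bin}(k,p)$,*
$$\|\mathbb EG_X-b_n(p)\|_1\le\eta.$$

*Proof.* If $k\ge n$, let $G_x$ be the conditional law of the number of heads in the first $n$ tosses, given $x$ heads in all $k$.

Suppose $k<n$, and expand $b_n(p(\theta))=\sum_{|j|\le n}\hat b_je^{ij\theta}$. The vectors $\hat b_j=\hat b_{-j}$ are real. Shifting the contour in the Fourier integral and using (4) gives
$$\|\hat b_j\|_1\le\inf_{y\ge0}e^{ny^2/2-|j|y}=e^{-j^2/(2n)}.$$
Put $G_x=\sum_{|j|\le d}\hat b_j\,g_{|j|}(x)$, with $g_j$ from Lemma 2(1). The bias is at most $2ne^{-d^2/(2n)}\le\eta$. Also,
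$$\|G_x\|_1\le(2d+1)(k+1)e^{d^2/k}\le2n^2e^{d^2/k}\le e^{2d^2/k},$$
because $d^2/k\ge2\log(2n)$. ∎

The approximation holds for the entire law of the answer, so it can be composed along an adaptive computation.

**Lemma 4 (Signed calibration).** *Suppose that a query algorithm returns $\tilde Z\ge0$ with $\mathbb P(|\tilde Z-Z|>\epsilon/2)\le\delta/32$ on every task. Put*
$$\eta=\frac{\delta}{64SAJ},\qquad d_j=\Big\lceil\sqrt{2n_j\log(2n_j/\eta)}\Big\rceil,\qquad D=\sum_{j=1}^Jd_j.$$
*Then a certificate exists whenever $m\ge D$ and $N\ge N_0\exp(8SAD^2/m)$.*

*Proof.* Let $k_j=\lfloor m/D\rfloor d_j$ and $B_j=e^{2d_j^2/k_j}$. Run the algorithm on each calibration task, answering a query $f$ of size $n_j$ as follows.

1. Take $k_j$ unused next states $s'$. For each, toss a coin of bias $f(s')$. Let $X$ count the heads, so that $X\sim\mathrm{Bin}(k_j,Pf(s,a))$.
2. With probability $|G_X(y)|/B_j$, answer $y$ and record the sign of $G_X(y)$. With the remaining probability, answer $0$ and record the sign $0$.

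This uses at most $m$ transitions per pair. Let $B=\prod_jB_j^{SA}$, and let the weight $\Omega\in\{0,\pm B\}$ be $B$ times the product of all recorded signs. Then
$$\log B=\frac{2SAD}{\lfloor m/D\rfloor}\le\frac{4SAD^2}{m},\qquad\text{so}\qquad N\ge N_0B^2.$$

Fix a task. The $\Omega$-weighted law of the answer sequence is a product of $SAJ$ signed conditional kernels. By Lemma 3, each is within $\eta$ in $\ell_1$ of the true binomial kernel, for every history. Replacing the kernels one at a time bounds the total $\ell_1$ error by $(1+\eta)^{SAJ}-1\le\delta/32$. After averaging over tasks, $F(q)=\mathbb E[\Omega\,\mathbf 1\{\tilde Z>q\}]$ therefore satisfies
$$\Pi(Z>q+\epsilon/2)-\frac\delta{16}\le F(q)\le\Pi(Z>q-\epsilon/2)+\frac\delta{16}. \tag{5}$$

Define
$$\hat F(q)=\frac1N\sum_{i=1}^N\Omega_i\mathbf 1\{\tilde Z_i>q\},\qquad \hat q=\frac\epsilon2+\min\Big\{q\ge0:\hat F(q)\le\frac{5\delta}8\Big\}.$$
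On $q\ge0$, the function $\hat F/B$ is a difference of two empirical tail functions, one for each sign. Two applications of Lemma 2(3) give $\sup_{q\ge0}|\hat F-F|\le\delta/16$ with probability at least $1-\delta/4$.

On this event, (5) gives $\Pi(Z>\hat q)\le3\delta/4$, so the total miscoverage is at most $\delta$. It also gives $\hat F(q_\Pi+\epsilon/2)\le5\delta/8$, so $\hat q\le q_\Pi+\epsilon$. ∎

### B. Certifying the Warm Start

By Lemma 4, the relevant cost of a solver is $\sum_j\sqrt{n_j}$. Estimating the kernel entry by entry would make this cost polynomial in $S$. The next solver avoids that loss.

**Lemma 5.** *There is a query algorithm that returns $\tilde Q$ with $\|\tilde Q-Q^\star\|\le\epsilon/4$ with probability at least $1-\delta/96$, and has $\sum_j\sqrt{n_j}\le C\Lambda^3\sqrt M$.*

*Proof.* By Lemma 1, it suffices to estimate $W^\star$ within $\epsilon_0=\epsilon h/(4H)\le1/4$.

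We work in epochs. An epoch receives $V_0$, with values in $[0,h]$, and a bound $E\in[\epsilon_0,h]$ on $\|V_0-U^\star\|$. It returns a table within $E/2$ of $W^\star$. The maximum of this table over actions, clipped to $[0,h]$, starts the next epoch with bound $E/2$. We begin with $V_0=0$ and $E=h$, and stop once $E/2\le\epsilon_0$.

Set
$$\lambda=\frac{\epsilon_0}{72h^2},\qquad\tau=\frac{\epsilon_0}{72h},\qquad I=\lceil\log_2(h/\tau)\rceil,\qquad K=\lceil h\log8\rceil.$$
Each epoch makes $1+2I+K$ queries per pair. This fixes $J$, and we put $L=\log(192SAJ/\delta)$. We use $SAJ$ concentration bounds below, each failing with probability at most $2e^{-L}$, and work on the event that all of them hold.

*Step 1: perturbed rewards.* Suppose $|\xi|\le\mu\sigma^2(U^\star)+b$ entrywise, where $0\le\mu\le1/(2h)$ and $b\ge0$. Let $W^\xi,U^\xi$ be the optimal functions for rewards $r+\beta\xi$ and discount $\beta$. We claim that
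$$\|W^\xi-W^\star\|\le c_\xi:=h(2\mu h+b). \tag{6}$$
Write $U=U^\star$ and $W=W^\star$. Note that $\beta(PU)^2\ge(W-r)^2\ge W^2-2h$. For $\Phi_+=U-\mu U^2+c_\xi$ and $\Phi_-=U+\mu U^2-c_\xi$, it follows that
$$r+\beta(\xi+P\Phi_+)\le W-\beta\mu(PU)^2+\beta(b+c_\xi)\le W-\mu W^2+c_\xi,$$
$$r+\beta(\xi+P\Phi_-)\ge W+\beta\mu(PU)^2-\beta(b+c_\xi)\ge W+\mu W^2-c_\xi.$$
Both maps $x\mapsto x\pm\mu x^2$ increase on $[0,h]$. Maximizing over actions shows that $\Phi_+$ is a supersolution and $\Phi_-$ a subsolution of the perturbed Bellman equation. Thus $\Phi_-\le U^\xi\le\Phi_+$, and the two displays give (6).

*Step 2: estimating $PV_0$.* All queries in this step have size $n=\lceil8IL/(\lambda\tau)\rceil$. Fix a pair. By Hoeffding's inequality, the query $V_0/h$ gives $z\in[0,h]$ with $(z-PV_0)^2\le h^2L/(2n)$.

For $0\le i<I$ and $x_i=h2^{-i}$, query $g/x_i$ for each of the two functions
$$g=(V_0-z)_\pm\,\mathbf 1\{x_i/2<|V_0-z|\le x_i\}.$$
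For $\vartheta\in(0,1]$, Bernstein's inequality bounds the error in $Pg$ by $\vartheta Pg+2x_iL/(\vartheta n)$. With $\vartheta=\lambda x_i/2$, this is at most $\lambda Pg^2+4L/(\lambda n)$.

Let $y_0$ be $z$ plus the signed sum of these $2I$ estimates. The omitted part of $V_0-z$ has size at most $\tau$. Hence $\xi=y_0-PV_0$ satisfies
$$|\xi|\le\lambda P\big[(V_0-z)^2\big]+2\tau\le\lambda\sigma^2(V_0)+3\tau\le2\lambda\sigma^2(U^\star)+2\lambda E^2+3\tau.$$
By (6),
$$\|W^\xi-W^\star\|\le\frac{4\epsilon_0+2\epsilon_0E^2/h+3\epsilon_0}{72}\le\frac E8.$$

*Step 3: truncated iteration.* Following [10], put $W_t=r+\beta y_t$ and, for $t<K$,
$$V_{t+1}=\operatorname{median}\Big(V_t-\frac{2E}h,\ \max_aW_t,\ V_t+\frac{2E}h\Big).$$
Query $\frac12+h(V_{t+1}-V_t)/(4E)$ with size $n'=\lceil512KL\rceil$. Add the resulting unbiased estimate of $P(V_{t+1}-V_t)$ to $y_t$ to obtain $y_{t+1}$.

The error $y_t-PV_t-\xi$ is a sum of at most $Kn'$ martingale differences, each with range $4E/(hn')$. The Azuma–Hoeffding inequality bounds it by $E/(8h)$. With $e_t=\|V_t-U^\xi\|$, we obtain
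$$\|W_t-W^\xi\|\le\beta e_t+\frac E{8h},\qquad e_{t+1}\le\max\Big\{e_t-\frac{2E}h,\ \beta e_t+\frac E{8h}\Big\}.$$
Since $e_0\le2E$, induction gives $e_t\le2E$ and $e_{t+1}\le\beta e_t+E/(8h)$. Therefore $\|W_K-W^\xi\|\le2E\beta^K+E/8\le3E/8$. Thus $\|W_K-W^\star\|\le E/2$, as required.

There are $O(\Lambda)$ epochs, and $I,L=O(\Lambda)$. Hence
$$\sum_j\sqrt{n_j}\le C\Lambda\big(I\sqrt n+K\sqrt{n'}\big)\le C\Lambda^3h^{3/2}/\epsilon_0.$$
Finally, $h^{3/2}/\epsilon_0=4\sqrt M$. ∎

**Theorem 1 (Square-Root Calibration).** *For $N\ge N_0$, we have $m^\star(N)\le CM\log(SA/\delta)$. For $N\ge N_0^2$,*
$$m^\star(N)\le C\max\Big\{\Lambda^4\sqrt M,\ \frac{\Lambda^8SA\,M}{\log N}\Big\}. \tag{7}$$

*Proof.* For the first bound, use Lemma 1 and Lemma 2(4) to solve each task within $\epsilon/2$ with failure probability $\delta/32$. Then (5) holds with $\Omega=B=1$, and the rest of the proof of Lemma 4 applies.

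For (7), apply Lemma 4 to $\tilde Z=\|Q_0-\tilde Q\|$, with $\tilde Q$ from Lemma 5. Here $D\le C\Lambda^4\sqrt M$. Since $\log(N/N_0)\ge\frac12\log N$, any $m\ge\max\{D,16SAD^2/\log N\}$ suffices. ∎

### C. Certifying the Whole Error Trajectory

A trajectory score also involves a run of (2). Executing that run on each calibration task would erase the saving. The next theorem avoids it when the step size is small enough to keep the run's noise below $\epsilon$.

**Theorem 2 (Trajectory-Wise Calibration).** *Restrict to tasks with $\max Q_0-\min Q_0\le h$. Let $T\ge1$ and*
$$0<\alpha\le\frac1{288\,hM\log(192SAT/\delta)}.$$
*For every trajectory score and every $N\ge N_0^2$, a certificate exists with the budget (7), with $M$ replaced by $h^3M$.*

*Proof.* Let $\epsilon_0=\epsilon h/(4H)$. We build a query algorithm that tracks an independent run of (2).

*Step 1: removing the offset.* Let $o_0=\min Q_0$. By induction, $Q_t=W_t+o_t$. Here $W_t$ is ordinary Q-learning with discount $\beta$, started at $Q_0-o_0$ and taking values in $[0,h]$, and
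$$o_{t+1}=(1-\alpha/H)\,o_t+\alpha\gamma R\min_s\max_aW_t.$$
An approximation of the path $(W_t)$ within $\epsilon_0$ therefore gives $(Q_t)$ within $(1+\kappa)\epsilon_0=\epsilon/4$.

*Step 2: the mean iteration.* Let $\bar W_0=W_0$ and
$$\bar W_{t+1}=(1-\alpha)\bar W_t+\alpha(r+\beta P\max_a\bar W_t).$$
This map contracts by the factor $1-\alpha/h$.

Let $\zeta_t$ be the centered sampling noise in the update of $W_t$, so $\|\zeta_t\|\le h$. Put $X_0=0$ and $X_{t+1}=(1-\alpha)X_t+\alpha\zeta_t$. By Azuma's inequality, with probability at least $1-\delta/96$,
$$x:=\max_{t\le T}\|X_t\|\le h\sqrt{2\alpha\log(192SAT/\delta)}.$$
The quantity $e_t=\|W_t-\bar W_t-X_t\|$ satisfies $e_{t+1}\le(1-\alpha/h)e_t+\alpha\beta x$. Hence
$$\|W_t-\bar W_t\|\le(\beta h+1)x=hx\le\epsilon_0/3,$$
where the last step uses $\epsilon_0^2=h^3/(16M)$.

Let $2^K$ be the least power of two that is at least $(h/\alpha)\log(6h/\epsilon_0)$. By contraction, $\|\bar W_t-\bar W_{2^K}\|\le\epsilon_0/3$ for all $t\ge2^K$. It now suffices to track $\bar W_t$ within $\epsilon_0/3$ up to time $2^K$, and to freeze the estimate afterwards.

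*Step 3: dyadic tracking.* Put $\tau=\epsilon_0/(6h)$, $\tilde W_0=W_0$, and
$$\tilde W_{t+1}=(1-\alpha)\tilde W_t+\alpha(r+\beta y_t).$$
Here $y_t$ is an estimate of $P\tilde V_t$, clipped to $[0,h]$, and $\tilde V_t=\max_a\tilde W_t$. By contraction, accuracy $2\tau$ in every $y_t$ is enough. Whatever the answers, $\tilde V_t$ moves by at most $\alpha h\le\tau$ per step.

Let $\ell_0$ be the largest integer with $\alpha h2^{\ell_0}\le\tau$. Then $0\le\ell_0<K$, and $I:=K-\ell_0+1=O(\Lambda)$. For $t<2^K$, write $[t]_\ell=2^\ell\lfloor t/2^\ell\rfloor$. The function $\tilde V_t$ is within $\tau$ of
$$\tilde V_0+\sum_{\ell=\ell_0}^{K-1}\big(\tilde V_{[t]_\ell}-\tilde V_{[t]_{\ell+1}}\big).$$
At level $\ell$, only the increments ending at odd multiples of $2^\ell$ are needed. There are at most $2^{K-\ell}$ of them, each of norm at most $\alpha h2^\ell$.

Query $\tilde V_0$ and each of these increments once, as soon as it is available, and sum the estimates to form $y_t$. There are $J\le1+2^I$ queries per pair. Put $L=\log(192SAJ/\delta)=O(\Lambda)$. For a function with norm bound $u$, use size $\lceil2u^2I^2L/\tau^2\rceil$. By Hoeffding's inequality, all estimates are within $\tau/I$ with probability at least $1-\delta/96$. Every such $u$ exceeds $\tau/2$, so rounding costs only a constant factor, and
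$$\sum_j\sqrt{n_j}\le\frac{CI\sqrt L}{\tau}\big(h+I2^K\alpha h\big)\le C\Lambda^{7/2}h^{3/2}\sqrt M.$$

Together with Lemma 5, this estimates every $\Delta Q_t$, and hence $Z$, within $\epsilon/2$ with probability at least $1-\delta/32$. Lemma 4 applies with $D\le C\Lambda^4\sqrt{h^3M}$. ∎

**Remark 1.** The restriction on $Q_0$ is satisfied by $Q^\star$ itself. Also, $h\le1/R$. For fixed $R>0$ and enough tasks, Theorem 2 therefore uses $\tilde O(\sqrt M)$ transitions per pair, although even $1/\alpha$ iterations of the certified run use more than $M$.

## IV. Worst-Case Studies

We test these bounds analytically on a family of goal-reaching environments. In this section, $S\ge2$, $A\ge3$, $\beta\ge1/20$, and $\epsilon\le\beta^2H/256$. The condition on $\beta$ covers the values $\gamma=0.7$ and $R\le0.9$ used in [1].

### A. Environments and Task Distributions

There is an absorbing goal with reward 1. In an *active* state, the reward is 0, and action $a$ reaches the goal with probability $p_{s,a}$ and otherwise stays. All remaining states are copies of the goal. An active state has $U^\star(s)=v(\max_ap_{s,a})$, where
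$$v(p)=\frac{\beta ph^2}{1+\beta ph}.$$
Let $u$ be the minimum of $\max_ap_{s,a}$ over active states. By Lemma 1,
$$\min_s\max_aQ^\star(s,a)=(H/h)\,v(u). \tag{8}$$

Set
$$p_0=\frac1{4h},\qquad\omega=\frac{16}{\beta^2\sqrt M},\qquad\Delta_p=\frac\omega{2\sqrt h},\qquad k=\Big\lfloor\frac1{16\omega}\Big\rfloor.$$
Our assumptions give $\Delta_p\le p_0$ and $k\ge\max\{1,c\sqrt M\}$. The function $v$ increases, and $v'\ge\beta h^2/4$ on $[0,1/h]$. Consequently,
$$|u-p_0|\ge\Delta_p\quad\Longrightarrow\quad(\gamma H/h)\,|v(u)-v(p_0)|\ge2\epsilon. \tag{9}$$

**Lemma 6.** *Let $\Pi_0,\Pi_1$ be task laws with the same fixed $Q_0$ and $r$. Suppose that $\Pi_0(Z>q)\le1/8$ and $\Pi_1(Z>q+\epsilon)\ge1/2$ for some $q\ge0$. Let $\mathrm{TV}$ be the total variation distance between the laws of the transitions observed in one task. Then every certificate has $N\cdot\mathrm{TV}\ge1$.*

*Proof.* Mix each $\Pi_i$, given weight $4\delta$, with one fixed task having $Z\le q$. By (3), the event $\{\hat q\le q+\epsilon\}$ has probability at least $0.9$ under the first mixture. Under the second, a new score exceeds $q+\epsilon$ with probability at least $2\delta$, so this event has probability at most $1/2$. Hence $0.4\le4\delta N\cdot\mathrm{TV}$. ∎

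The next construction is from [16], [17]. We include its proof to fix the constants.

**Lemma 7.** *For each integer $j\ge0$ there are laws $\nu_0^j,\nu_1^j$ on $\{0,\dots,\max(1,64j^2)\}$ with equal moments up to order $j$, such that $\nu_0^j(0)\ge15/16$ and $\nu_1^j(0)=0$.*

*Proof.* On the nodes $\{0,1\}\cup\{64i^2:1\le i\le j\}$, take the divided-difference weights $\psi(x)\propto\prod_{y\ne x}(x-y)^{-1}$, scaled so that $\psi(0)=1$. They annihilate polynomials of degree at most $j$. Moreover, $\psi(1)<0$ and
$$|\psi(64i^2)|=\frac{2(j!)^2}{(64i^2-1)(j-i)!\,(j+i)!}\le\frac2{63i^2}.$$
These last terms sum to less than $1/15$. Normalize the positive and negative parts of $\psi$. ∎

We will mark a uniformly random subset of $n$ objects, with size $w\sim\nu_i^j$, where $\max(1,64j^2)\le n$. Given $w$, a fixed set of $\ell$ objects is entirely marked with probability $\binom w\ell/\binom n\ell$, a polynomial of degree $\ell$ in $w$. Let $x_\ell$ be the difference of its means under $\nu_0^j$ and $\nu_1^j$. Then
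$$x_\ell=0\quad(\ell\le j),\qquad|x_\ell|\le\binom{\max(1,64j^2)}{\ell}\Big/\binom n\ell\le1. \tag{10}$$

### B. Necessary Numbers of Transitions and Tasks

**Theorem 3 (Limits of Calibration).** *Every certificate for the warm-start score satisfies the following.*

- *(a) $m\ge c\sqrt M$, whatever the value of $N$.*
- *(b) $N\ge\frac29\exp(cM/m)$.*
- *(c) If $m\le cM/\log S$, then $N\ge\exp(c\sqrt S\,M/m)$.*
- *(d) If $m\le cM\log(SA)$, then $N\ge\frac12\exp(c\max\{S,A\}^{1/4})$.*

*Proof.* Choose $\theta_0\in(0,\pi/3]$ with $p(\theta_0)=p_0$. An active state of *type $i$* is generated as follows. Draw $w\sim\nu_i^k$ and put $\varphi=\pm2\arcsin(\omega\sqrt w)$ with a fair sign. Give two actions the success probabilities $p(\theta_0+\varphi)$ and $p(\theta_0-\varphi)$, and give the other actions probability 0.

If $w=0$, the best action has success probability $p_0$. If $w\ge1$, then $2\omega\le|\varphi|\le\pi/3$. On $[\theta_0,\theta_0+\pi/3]$ we have $p'(\theta)\ge\sqrt{p_0(1-p_0)}\ge1/(4\sqrt h)$, so the best action has success probability at least $p_0+\Delta_p$. Let $\mathsf L_i$ be the law of the two success counts in a state of type $i$. These counts are sufficient statistics.

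*(a)* Use one active state, of type $i$ under $\Pi_i$. Let $Q_0$ be the optimal table for $\varphi=0$. Then $\Pi_0(Z=0)\ge15/16$, while (8) and (9) give $\Pi_1(Z\ge2\epsilon)=1$.

For a function $g$ of the counts with $|g|\le1$, let $f(\varphi)$ be its conditional mean. This is a trigonometric polynomial of degree at most $2m$.

The even part of any trigonometric polynomial of degree at most $k$ is a polynomial of degree at most $k$ in $\cos\varphi=1-2\omega^2w$. Such a trigonometric polynomial therefore has the same mean under both types. If $2m\le k$, then $\mathsf L_0=\mathsf L_1$, which contradicts Lemma 6.

*(b)* Use the same task laws. By (4), $|f(\varphi+iy)|\le e^{my^2}$. For $\ell\ge1$, Cauchy's estimate with radius $\sqrt{\ell/(2m)}$ gives $\|f^{(\ell)}\|\le(2em\ell)^{\ell/2}$.

Take $\ell=\lfloor k^2/(2e^3m)\rfloor$. By Lemma 2(2), $f$ is within $\frac\pi2e^{-\ell}$ of a trigonometric polynomial of degree at most $k$. This also holds trivially if $\ell=0$. Hence
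$$\|\mathsf L_0-\mathsf L_1\|_1\le\pi e^{-\ell}\le\zeta:=9e^{-k^2/(41m)},$$
and Lemma 6 gives the claim.

*(c)* Use $n=S-1$ active states and $Q_0\equiv H$. Each active state has an action that always stays, so $\min Q^\star=(\beta+\kappa)v(u)$. Since $\beta+\kappa=\gamma H/h$ and $Q^\star\le H$,
$$Z=H-(\gamma H/h)\,v(u).$$

Let $j=\lfloor\sqrt n/8\rfloor$. Under $\Pi_i$, mark states using $\nu_i^j$. Then generate the states independently, the marked ones of type 0 and the others of type 1.

Under $\Pi_0$, no state is marked with probability at least $15/16$, and then $u\ge p_0+\Delta_p$. Under $\Pi_1$, some state is marked, so $u\le p_0$ with probability at least $15/16$. By (9), Lemma 6 applies with $q=H-(\gamma H/h)v(p_0+\Delta_p)$.

In every marked factor of the data law, write $\mathsf L_0=\mathsf L_1+(\mathsf L_0-\mathsf L_1)$ and expand. By (10),
$$2\,\mathrm{TV}\le\sum_{\ell>j}\binom n\ell|x_\ell|\zeta^\ell\le\sum_{\ell>j}(n\zeta)^\ell.$$
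If $m\le cM/\log S$, then $n\zeta\le e^{-k^2/(82m)}\le1/2$. Thus $\mathrm{TV}\le(n\zeta)^{j+1}\le\exp(-\sqrt n\,k^2/(656m))$.

*(d)* Let $n=\max\{S-1,A\}$. We use one of two environments.

- If $n=A$, use one active state. Its actions have success probability $p_0$, raised to $p_0+\Delta_p$ on marked actions.
- Otherwise, use $n$ active states with one useful action each. Its success probability is $p_0$, lowered to $p_0-\Delta_p$ in marked states. The other actions have probability 0.

Let $Q_0$ be the optimal table when nothing is marked. Then $Z=0$ if nothing is marked, and $Z\ge2\epsilon$ otherwise, by (8) and (9). Under $\Pi_i$, mark using $\nu_i^j$ with $j=\lfloor n^{1/4}/36\rfloor$. We show that $N\ge2^j$, and may assume $j\ge1$.

Under the unmarked law, the likelihood ratios of the $n$ counts have the form $1+Y_1,\dots,1+Y_n$. The $Y$'s are independent and centered, with variance
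$$\Big(1+\frac{\Delta_p^2}{p_0(1-p_0)}\Big)^m-1\le e^{2\omega^2m}\le n^{1/4},$$
where we used $m\le cM\log(SA)$. Products of the $Y$'s over distinct sets are orthogonal. Expanding the two mixture likelihood ratios, and using Cauchy–Schwarz and (10), gives
$$4\,\mathrm{TV}^2\le\sum_{\ell>j}\binom n\ell x_\ell^2\,n^{\ell/4}\le\sum_{\ell>j}\Big(\frac{4096\,e\,j^3}{n^{3/4}}\Big)^\ell\le\sum_{\ell>j}4^{-\ell}.$$
The middle step uses $\binom w\ell\le(ew/\ell)^\ell$ and $\binom w\ell/\binom n\ell\le(w/n)^\ell$, with $w=64j^2$. Lemma 6 now gives $N\ge2^j$. ∎

**Remark 2.** In (a), (b), and (d), the first population has $q_\Pi=0$. These bounds therefore persist if tightness is relaxed to $\hat q\le C'q_\Pi+\epsilon$, for any $C'$. All the predictions above satisfy the restriction of Theorem 2, so the four bounds also apply in the worst case over trajectory scores.

**Corollary 1 (Optimal Calibration Budget).** *Under the assumptions of this section, the following hold.*

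1. *If $N_0\le N\le\exp(c\max\{S,A\}^{1/4})$, then*
$$cM\log(SA)\le m^\star(N)\le CM\log(SA/\delta).$$
2. *If $N\ge N_0^2$, then*
$$c\max\Big\{\sqrt M,\frac M{\log N}\Big\}\le m^\star(N)\le C\Lambda^8\max\Big\{\sqrt M,\frac{SA\,M}{\log N}\Big\}.$$
3. *With unlimited tasks,*
$$\frac{c}{(1-\gamma)\sqrt{1-\gamma+\gamma R}\;\epsilon}\le\lim_{N\to\infty}m^\star(N)\le\frac{C\Lambda^4}{(1-\gamma)\sqrt{1-\gamma+\gamma R}\;\epsilon}.$$

*Proof.* Combine Theorems 1 and 3. The limit exists because $m^\star$ is nonincreasing. ∎

## V. Conclusion

A warm start can be certified without solving the calibration tasks. Up to logarithms, the necessary and sufficient number of transitions per pair is the square root of the number needed to solve one task. However, any saving beyond a constant factor requires a number of tasks exponential in a power of the MDP size. With polynomially many tasks, solving each of them, as in [1], is optimal up to a constant factor.

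Two gaps remain. In the intermediate regime, we have located the factor multiplying $M/\log N$ only between $\sqrt S$ and $SA$, up to logarithms. Theorem 2 covers synchronous runs with small steps, and does not cover asynchronous runs or the large step size used in the experiments of [1].
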